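# Residual Design: The Cost of Learning Where to Sample in Linear Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear pure exploration, an oracle that chooses its design knowing the parameter finds the best item with $O(\gamma^\star+\rho^\star\log(1/\delta))$ observations. Here $\rho^\star$ is the change-of-measure complexity and $\gamma^\star$ is a squared Gaussian width. Existing algorithms reach this benchmark up to a logarithm of the gaps. We show that the benchmark is unattainable and determine the worst-case cost. Over instances of dimension at most $d$ with $\rho^\star\le\rho$ and $\gamma^\star\le\gamma$, the minimax sample complexity is

$$\Theta\big(\sqrt{d\rho\gamma}+\rho\log(1/\delta)\big)$$

whenever $\rho\ge d$ and $C\log(2d)\le\gamma/\rho\le d$. Residual-demand design (RDD) attains this rate while remaining correct on every instance. It credits the information in a pilot sample and directs later sampling toward hypotheses whose demands are still unmet. The lower bound hides a chain of pointers in the parameter. It forces every algorithm to exceed the oracle benchmark by a factor $\Omega(\sqrt{d/\log d})$ on some instances, and shows that the logarithmic gap factor of the Peace algorithm is necessary up to an iterated logarithm.

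## 1 Introduction

A learner in a linear bandit takes noisy linear measurements of an unknown vector and must name the best item in a given set. Any procedure with error probability $\delta$ needs order $\rho^\star\log(1/\delta)$ measurements [1, 2]. At moderate confidence a second, $\delta$-independent term can dominate [3]. Union bounds and confidence ellipsoids suggest $\rho^\star\log|\mathcal Z|$ or $d\rho^\star$ for this term, and both can be very loose.

**A benchmark that knows its design.** Katz-Samuels, Jain, Karnin and Jamieson [4] proposed the squared Gaussian width $\gamma^\star$ in their place. Apart from rounding, $\gamma^\star+\rho^\star\log(1/\delta)$ is the cost of least squares when an oracle picks the design. Given the scale of the largest gap, their algorithm Peace uses

$$O\big(\Lambda\,[\gamma^\star+\rho^\star\log(\Lambda/\delta)+d]\big),\qquad \Lambda=\log(e\Delta_{\max}/\Delta_{\min}),\tag{1}$$

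observations. The factor $\Lambda$ is unbounded even in fixed dimension. Their results leave open whether it can be removed and, if not, how far the oracle benchmark can lie from the true cost.

**Why the order of discovery matters.** Suppose the best item is fixed by $k$ successive decisions. The evidence for each lies in one of $W$ locations, selected by the previous decision. One measurement can read a location for every decision at once. An oracle knows the locations and pays for all decisions together. A learner can follow them in order, at $k$ times the cost, or read every location, at $W$ times the cost. The dimension grows as $kW$, so the loss can be polynomial in it.

Our question is prompted by the bound on summed phase loads that Sun et al. [5] developed for stable matching repair. They credit evidence already held, schedule the remaining demand under doubling quotas, and leave correctness to a separate sound certificate. Their quotas are prescribed, whereas the demand here depends on the unknown parameter. We ask: *how many observations does it take to discover and meet the oracle's demand?*

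First, we measure the *residual information* left by a pilot of size $n$. Write $\Gamma=\max\{\gamma^\star,\rho^\star\}$. A list of $\exp(O(1+d\Gamma/n))$ perturbations of the pilot estimate is likely to contain a vector whose gaps are all correct to a constant factor. The number of items and the range of the gaps play no role.

Second, we develop *residual-demand design*, which spends $O(\rho^\star+d)$ observations per nat of the list. Each round averages the designs requested by the listed hypotheses. A hypothesis loses weight when the data refute it and also when the round serves its demand. Balancing the pilot against these rounds gives the rate $\sqrt{d\rho\gamma}$.

Third, we prove a matching lower bound by realizing the example above with scalar Gaussian measurements. It holds even if the learner knows the hard family, and it extends to ordinary best-arm identification.

## 2 Related work

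Soare, Lazaric and Munos [1] introduced oracle designs for linear best-arm identification. Elimination algorithms achieve $\rho^\star\log(|\mathcal Z|/\delta)$ up to logarithms of the gaps [2, 3], and Peace [4] replaces their union bound by the Gaussian width. Chen et al. [3] show that $\rho^\star\log|\mathcal Z|$ can be necessary. All gaps in their construction are comparable, so by (1) it cannot separate the sample complexity from the oracle benchmark. Farrell's iterated-logarithm bound [6] concerns an unknown scale, while the scale in our lower bound is known.

Asymptotically optimal methods identify the coefficient of $\log(1/\delta)$ [7, 8]. Wagenmaker and Foster [9] study the cost of learning an optimal allocation for regret minimization. Recent work uses Gaussian widths for minimax $\varepsilon$-best-arm identification [10] and for linear bandits with offline data [11]. To our knowledge, neither the rate $\sqrt{d\rho\gamma}$ nor a lower bound exceeding the benchmark of [4] by a polynomial factor in $d$ was known.

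Several of our tools are established. Separating exploration from verification appears in [12]. The pilot analysis uses the small-ball and shift argument of Gaussian posterior contraction [13]. The sampling rounds combine multiplicative weights [14], also used for active learning in [15], with linear tests between convex hypotheses [16]. Their progress argument resembles the learn-or-cover analysis of online set cover [17]. The lower bound draws on pointer chasing [18], coset coding [19], and the reduction from noisy observations to random probes [20].

## 3 Problem formulation

The learner knows a finite measurement set $\mathcal X$ spanning $\mathbb R^d$ and a finite item set $\mathcal Z\subset\mathbb R^d$ with $|\mathcal Z|\ge2$. Ordinary best-arm identification is the case $\mathcal X=\mathcal Z$.

**Assumption 1 (Gaussian observations).** Measuring $x\in\mathcal X$ returns $\langle x,\theta\rangle$ plus independent $N(0,1)$ noise.

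**Assumption 2 (Unique outcome).** A single item $z^\star$ maximizes $\langle z,\theta\rangle$ over $\mathcal Z$.

For a vector $\phi$ with unique maximizer $z_\phi$, write $\Delta_z(\phi)=\langle z_\phi-z,\phi\rangle$, and put $\Delta_z=\Delta_z(\theta)$. The largest and smallest positive gaps are $\Delta_{\max}$ and $\Delta_{\min}$.

Let $\mathcal A$ be the set of positive definite matrices in the convex hull of $\{xx^\top:x\in\mathcal X\}$. Write $\|u\|_V^2=u^\top Vu$, and let $\xi_V$ denote an $N(0,V^{-1})$ vector. Define

$$\rho(A)=\max_{z\ne z^\star}\frac{\|z^\star-z\|_{A^{-1}}^2}{\Delta_z^2},\qquad 
\gamma(A)=\Big(\mathbb E\max_{z\ne z^\star}\frac{\langle z^\star-z,\xi_A\rangle}{\Delta_z}\Big)^2 .$$

Their infima over $\mathcal A$ are $\rho^\star$ and $\gamma^\star$, and $\Gamma=\max\{\gamma^\star,\rho^\star\}$. Cauchy–Schwarz gives $\gamma^\star\le d\rho^\star$.

**Performance measures.** Fix $0<\delta\le1/4$. A procedure is *$\delta$-correct* if, for every $\theta$ satisfying Assumption 2, it stops almost surely and outputs $z^\star$ with probability at least $1-\delta$. Let $\tau$ count its observations. The minimax cost is

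$$\mathsf T_\delta(d,\rho,\gamma)=\sup_{\mathcal X,\mathcal Z}\ \inf_{\delta\text{-correct}}\ \sup_{\theta:\ \rho^\star\le\rho,\ \gamma^\star\le\gamma}\mathbb E_\theta\tau,$$

where $(\mathcal X,\mathcal Z)$ has dimension at most $d$. Correctness is required outside the displayed parameter class as well. All implicit constants are universal.

## 4 Certificates and valid evidence

A *probe with information $V$* is an estimate whose law, given the past, is $N(\theta,V^{-1})$.

**Lemma 1 (Probe realization).** For $A\in\mathcal A$ and $b\ge d$, a probe with information $bA$ can be obtained from at most $17b$ observations.

**Crediting a pilot.** The Kiefer–Wolfowitz theorem [21] supplies $A_0\in\mathcal A$ with $x^\top A_0^{-1}x\le d$ for all $x\in\mathcal X$. Hence $\operatorname{tr}(A_0^{-1}A)\le d$ for all $A\in\mathcal A$. We measure estimation error by the largest relative change that it causes in a gap:

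$$F(v)=\max_{z\ne z^\star}\frac{|\langle z^\star-z,v\rangle|}{\Delta_z},\qquad \mathcal K=\{v:F(v)\le1/6\}.$$

The seminorm $F$ is used only in the analysis.

**Lemma 2 (Residual information).** Suppose that

$$m\ge2,\qquad V\succeq nA_0,\qquad nm\ge5184\,d\Gamma.\tag{2}$$

Then $\mathbb P(\xi_V\in\mathcal K)\ge e^{-m}$. Moreover, with probability at least $1-e^{-m}$, one can write $\xi_V=u+v$ with $u\in\mathcal K$ and $\|v\|_V^2\le8m$.

The full error has squared $V$-norm about $d$. After a harmless component is removed, only $O(m)$ remains.

**The outcome certificate.** $\mathrm{Certify}(V,m)$ takes two independent probes $\hat\theta,\hat\theta'$ with information $V$. Let $y$ maximize $\langle y,\hat\theta\rangle$ over $\mathcal Z$. The procedure outputs $y$ if

$$\langle y-z,\hat\theta'\rangle>\sqrt{2m}\,\|y-z\|_{V^{-1}}\quad\text{for all }z\ne y,$$

and otherwise returns *unresolved*.

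**Lemma 3 (Soundness and resolution).** For every $V\succ0$, the certificate outputs a wrong item with probability at most $e^{-m}$. If (2) holds and $\|z^\star-z\|_{V^{-1}}^2\le\Delta_z^2/(72m)$ for all $z$, it outputs $z^\star$ with probability at least $1-2e^{-m}$.

Once the pilot design is included, it therefore suffices to control the variance of each comparison separately. The learner never has to optimize a Gaussian width. Proofs for this section appear in Appendix A.

## 5 Residual-demand design

**Hypotheses and their demands.** Fix a quota $b\ge d$ per round. A vector $\phi$ is *affordable* if it has a unique maximizer and some $A_\phi\in\mathcal A$ satisfies

$$\Delta_z(\phi)\ge1000\,\|z_\phi-z\|_{(bA_\phi)^{-1}}\quad\text{for all }z.\tag{3}$$

Fix one such $A_\phi$ and call it the *demand* of $\phi$. The *box* of $\phi$ is

$$\mathcal B_\phi=\{\vartheta:\ \tfrac12\Delta_z(\phi)\le\langle z_\phi-z,\vartheta\rangle\le\tfrac32\Delta_z(\phi)\ \text{ for all }z\}.$$

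It contains $\phi$, and all of its members have best item $z_\phi$.

**Serving and separating.** An information matrix $V$ *serves* $\phi$ if $\|z_\phi-z\|_{V^{-1}}\le\Delta_z(\phi)$ for all $z$.

It *separates* $\phi$ and $\psi$ if there are $u\ne0$ and $a\in\mathbb R$ such that $\langle u,\cdot\rangle\ge a+3\|u\|_{V^{-1}}$ on one box and $\langle u,\cdot\rangle\le a-3\|u\|_{V^{-1}}$ on the other. Fix one such hyperplane for each separated unordered pair. Given a probe, the hypothesis on the opposite side of the hyperplane *loses* to the other, with ties broken arbitrarily.

**Lemma 4 (Serve or separate).** Let $p$ be a distribution on finitely many affordable vectors, and let $V=b\sum_\phi p(\phi)A_\phi$. For independent $\phi,\psi\sim p$, with probability at least $2/5$, either $V$ serves $\phi$ or $V$ separates $\phi$ and $\psi$.

The lemma involves no target accuracy. It applies when the hypotheses disagree at many scales at once, which is how the method avoids the factor $\Lambda$.

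> **Algorithm 1: one RDD phase with integer $m\ge2$ and quota $b\ge d$**
>
> 1. Take a pilot probe $\hat\theta_0$ with information $V_0=mbA_0$.
> 2. Draw $\lceil e^{6m}\rceil$ independent vectors from $N(\hat\theta_0,V_0^{-1})$. Keep the affordable ones, each with weight $1$. If none remains, return *unresolved*.
> 3. For $t=1,\dots,200m$:
>    - Normalize the weights to a distribution $p_t$.
>    - Take a probe with information $V_t=b\sum_\phi p_t(\phi)A_\phi$ and test the pairs separated by $V_t$.
>    - Multiply the weight of each $\phi$ by $e^{-\ell_t(\phi)/2}$, where
> $$\ell_t(\phi)=\mathbf 1\{V_t\text{ serves }\phi\}+p_t\{\psi:\phi\text{ loses to }\psi\}.$$
> 4. Return $\mathrm{Certify}\big(V_0+72\sum_{t=1}^{200m}V_t,\ m\big)$.

The weights record residual demand. Lemma 4 makes their total decay geometrically, so every hypothesis accumulates a large loss. A hypothesis whose box contains $\theta$ rarely loses a test, so it must be served many times.

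**Theorem 1 (One phase, T-Phase).** Algorithm 1 uses $O(mb)$ observations and outputs a wrong item with probability at most $e^{-m}$. Put $C_0=5\cdot10^6$. If

$$b\ge C_0\max\{\rho^\star,\ d\Gamma/m^2\},\tag{4}$$

it outputs $z^\star$ with probability at least $1-5e^{-m}$.

**The dyadic quota schedule.** RDD takes an integer $m_0\ge1$ and an initial quota $b_0\ge d$. It runs phases $j=1,2,\dots$ with

$$b_j=2^jb_0,\qquad m_j=m_0+\lceil\log(40j^2/\delta)\rceil,$$

and stops at the first output. Write $\bar\rho=\max\{\rho^\star,d\}$ and $\bar\gamma=\max\{\gamma^\star,\bar\rho\}$. The maximum with $d$ pays for rounding.

**Theorem 2 (Certification time, T-Time).** RDD is $\delta$-correct for all inputs. With $b_0=d$, both in expectation and with probability at least $1-\delta$,

$$\tau=O\Big(m_0\bar\rho+\frac{d\bar\gamma}{m_0}+\bar\rho\log\frac{\log(e\bar\gamma)}{\delta}\Big).\tag{5}$$

If instead $(m_0,b_0)$ satisfies (4), then $\mathbb E\tau=O(b_0[m_0+\log(1/\delta)])$.

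The choice $m_0=\lceil\sqrt d\rceil$ needs no knowledge of the instance and makes the first two terms $O(\sqrt d\,\bar\gamma)$. The best choice makes them $O(\sqrt{d\bar\rho\bar\gamma})$. To get the latter bound without tuning, interleave $J=1+\lceil\log_2d\rceil$ copies with $m_0=1,2,4,\dots$ and confidence $\delta/J$, and return the first output. This multiplies the optimized bound (5) by $O(J)$.

### 5.1 A matching worst-case characterization

The lower bound has three parameters. The integer $k$ is the number of successive decisions, $M$ is the number of coordinates encoding each decision, and $L$ sets the sampling scale.

**Theorem 3 (Hidden chains, T-Chain).** There is a universal $C_1$ with the following property. Let $k,L\ge1$ be integers, and let $M\ge C_1\log(2k)$ be a multiple of $2^{12}$. There are sets $\mathcal X,\mathcal Z$ of dimension less than $32k^2M$ and a finite parameter family on which

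$$\rho^\star\le2^{29}L,\qquad\gamma^\star\le2^{29}LM,\qquad\Delta_{\max}/\Delta_{\min}\le(32k)^k .$$

Every procedure that is correct with probability at least $3/4$ throughout this family has $\mathbb P_\theta(\tau>2^{-12}kLM)\ge1/4$ for some member $\theta$.

**Theorem 4 (Minimax cost, T-Minimax).** There is a universal $C$ such that, whenever $\rho\ge d$ and $C\log(2d)\le\gamma/\rho\le d$,

$$\mathsf T_\delta(d,\rho,\gamma)=\Theta\big(\sqrt{d\rho\gamma}+\rho\log(1/\delta)\big).$$

The $\delta$-independent term is the geometric mean of the oracle cost $\gamma$ and the ellipsoid cost $d\rho$.

**Corollary 1 (The oracle benchmark is unattainable).** For every $k\ge2$ there is a problem with $d=O(k^2\log k)$ on which every $\delta$-correct procedure has

$$\mathbb E_\theta\tau=\Omega\big(k(\gamma^\star+\rho^\star)\big)$$

for some $\theta$ with $\Lambda=O(k\log k)$. The factor $k$ is both $\Omega(\sqrt{d/\log d})$ and $\Omega(\Lambda/\log(2\Lambda))$. The bound in terms of $d$ also holds for problems with $\mathcal X=\mathcal Z$.

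Since $L$ is arbitrary in T-Chain, additive terms depending only on $d$ cannot account for this loss. Appendix B gives the construction and proofs.

## 6 Limitations

RDD uses exponentially long lists, and its constants have not been optimized. The analysis assumes Gaussian noise. T-Minimax is a worst-case statement, and (1) is better on instances with small $\Lambda$. We do not determine the exact rate when $\gamma/\rho$ is below order $\log d$, or whether adapting to an unknown ratio $\gamma^\star/\rho^\star$ costs more than a constant. The hard family has exponentially many measurement vectors, so it does not settle the case in which $\mathcal X$ is the standard basis.

## 7 Conclusion

The Gaussian width measures the cost of identification once a good design is known. Finding that design can be polynomially more expensive. Crediting a pilot and scheduling the residual demand gives the rate $\sqrt{d\rho\gamma}+\rho\log(1/\delta)$, and hidden chains show that it is optimal in the stated range.

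## References

[1] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.

[2] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.

[3] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[4] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.

[5] H. Sun, J. Mao, W. Jiang, M. Xiao, S. Liu. DataCupid: Stable matching repair for training data acquisition with delayed feedback. arXiv, 2026.

[6] R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.

[7] R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML, 2020.

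[8] Y. Jedra, A. Proutiere. Optimal best-arm identification in linear bandits. NeurIPS, 2020.

[9] A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. COLT, 2023.

[10] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[11] K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.

[12] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[13] A. van der Vaart, J. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. Ann. Statist., 2008.

[14] N. Littlestone, M. Warmuth. The weighted majority algorithm. Inform. Comput., 1994.

[15] E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.

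[16] A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. Electron. J. Statist., 2015.

[17] A. Gupta, G. Kehne, R. Levin. Random order online set cover is as easy as offline. FOCS, 2021.

[18] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[19] L. Ozarow, A. Wyner. Wire-tap channel II. AT&T Bell Labs Tech. J., 1984.

[20] A. Duc, S. Dziembowski, S. Faust. Unifying leakage models: From probing attacks to noisy leakage. EUROCRYPT, 2014.

[21] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[22] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[23] C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.

## Appendix A. Proofs for residual-demand design

We use two elementary facts. The expectation of a convex function of a centered Gaussian vector is nondecreasing in the covariance, by Jensen's inequality. Also, for $u\ne0$,

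$$\|u\|_{V^{-1}}^{-2}=\min\{v^\top Vv:\langle u,v\rangle=1\},\tag{6}$$

so the left side is homogeneous and superadditive in $V$.

### A.1 Proof of Lemma 1

The theorem of [22], with oversampling factor four, states the following. If $S=\sum_iv_iv_i^\top$ with $v_i\in\mathbb R^q$, there are weights $s_i\ge0$, at most $4q$ of them nonzero, such that $S\preceq\sum_is_iv_iv_i^\top\preceq9S$.

Write $A=\sum_x\lambda_xxx^\top$ for a probability vector $\lambda$, and apply this to the vectors $\sqrt{\lambda_x}\,(x,1)$. The upper-left block gives $\sum_xs_x\lambda_xxx^\top\succeq A$. The last diagonal entry gives $\sum_xs_x\lambda_x\le9$.

Measure each $x$ exactly $\lceil bs_x\lambda_x\rceil$ times. This takes at most $9b+4(d+1)\le17b$ observations. The least-squares estimate is Gaussian with mean $\theta$ and covariance at most $(bA)^{-1}$. Adding independent Gaussian noise makes the covariance exact. ∎

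### A.2 Proof of Lemma 2

Choose $A_1,A_2\in\mathcal A$ with $\rho(A_1),\gamma(A_2)\le2\Gamma$, and let $A_\star$ be their average. Since $A_\star^{-1}\preceq2A_i^{-1}$, both $\rho(A_\star)$ and $\gamma(A_\star)$ are at most $4\Gamma$. Any real numbers satisfy $\max_i|a_i|\le|a_1|+\max_ia_i-\min_ia_i$. By symmetry of the Gaussian law,

$$\mathbb EF(\xi_{A_\star})\le\sqrt{\rho(A_\star)}+2\sqrt{\gamma(A_\star)}\le6\sqrt\Gamma .$$

Put $t=72^2\Gamma=5184\Gamma$. Let $\mu$ be the law of $\xi_V$ and $\nu$ the law of $\xi_{V+tA_\star}$. Then $\mathbb E_\nu F\le1/12$, so $\nu(\mathcal K)\ge1/2$ by Markov's inequality. The density ratio satisfies

$$\frac{d\nu}{d\mu}\le\det(I+tV^{-1}A_\star)^{1/2}\le\exp\Big(\frac t2\operatorname{tr}(V^{-1}A_\star)\Big)\le e^{td/(2n)}\le e^{m/2}.$$

Thus $\mu(\mathcal K)\ge e^{-m/2}/2\ge e^{-m}$.

Let $\Phi$ be the standard normal distribution function. Gaussian isoperimetry [23] states that

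$$\mu(\mathcal K+\{v:\|v\|_V\le R\})\ge\Phi\big(\Phi^{-1}(\mu(\mathcal K))+R\big).$$

Since $\Phi(-\sqrt{2m})\le e^{-m}$, taking $R=2\sqrt{2m}$ makes the right side at least $\Phi(\sqrt{2m})\ge1-e^{-m}$. ∎

### A.3 Proof of Lemma 3

Condition on the first probe and suppose $y\ne z^\star$. Then $\langle y-z^\star,\hat\theta'\rangle$ is Gaussian with negative mean and standard deviation $\|y-z^\star\|_{V^{-1}}$. It exceeds its threshold with probability at most $e^{-m}$.

For resolution, apply Lemma 2 to both probe errors. Each error $u+v$ has $F(u)\le1/6$, and Cauchy–Schwarz gives $F(v)\le\sqrt{8m/(72m)}=1/3$. Both probes therefore estimate every $\Delta_z$ to be at least $\Delta_z/2$. The first selects $z^\star$. The second accepts it, because each threshold is at most $\Delta_z/6$. ∎

### A.4 Proof of Lemma 4

Write $D(y,z)=\|y-z\|_{V^{-1}}$ and $D_\psi(y,z)=\|y-z\|_{(bA_\psi)^{-1}}$.

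**A fixed pair of items.** For $y\ne z$, (6) gives $\mathbb E_\psi D_\psi(y,z)^{-2}\le D(y,z)^{-2}$. The triangle inequality and (3) give $\Delta_y(\psi)+\Delta_z(\psi)\ge1000D_\psi(y,z)$. By Markov's inequality,

$$\mathbb P_\psi\big(\Delta_y(\psi)+\Delta_z(\psi)<81D(y,z)\big)\le0.081^2<0.01.\tag{7}$$

This also holds for $y=z$, where the event is empty.

**Two random winners.** Define

$$E_1=\{\Delta_{z_\phi}(\psi)<27D(z_\phi,z_\psi)\}.$$

Draw a third independent hypothesis $\phi'$, and define $E_1'$ with $\phi'$ in place of $\phi$. Conditioning on $\psi$ and applying Jensen's inequality gives $\mathbb P(E_1)^2\le\mathbb P(E_1\cap E_1')$.

Consider the triangle with vertices $z_\phi,z_{\phi'},z_\psi$ in the metric $D$. By exchangeability, the side $z_\phi z_{\phi'}$ is strictly shorter than both others with probability at most $1/3$. Otherwise, one of the other sides is at most $D(z_\phi,z_{\phi'})$, and the remaining side is at most twice that. In this case $E_1\cap E_1'$ implies

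$$\Delta_{z_\phi}(\psi)+\Delta_{z_{\phi'}}(\psi)<81D(z_\phi,z_{\phi'}).$$

Applying (7) conditionally on $\phi,\phi'$ gives $\mathbb P(E_1)\le\sqrt{1/3+0.01}<0.59$.

**An unserved hypothesis.** For every unserved $\phi$, fix $y_\phi$ with $\Delta_{y_\phi}(\phi)<D(z_\phi,y_\phi)$. Let $E_2$ be the event that $\phi$ is unserved and

$$\Delta_{z_\phi}(\psi)+\Delta_{y_\phi}(\psi)<81D(z_\phi,y_\phi).$$

By (7), $\mathbb P(E_2)\le0.01$. So with probability at least $2/5$, neither $E_1$ nor $E_2$ occurs.

Suppose that neither occurs and that $\phi$ is unserved. Let $w\in\{z_\phi,y_\phi\}$ have the larger gap under $\psi$, and put $g=\Delta_w(\psi)$. Then

$$g\ge27D(z_\phi,z_\psi),\qquad g\ge27D(z_\phi,y_\phi)>0.$$

Hence $u=z_\psi-w$ is nonzero and $\|u\|_{V^{-1}}\le2g/27$.

On $\mathcal B_\psi$ we have $\langle u,\vartheta\rangle\ge g/2$. On $\mathcal B_\phi$ the best item is $z_\phi$, so

$$\langle u,\vartheta\rangle\le\langle z_\phi-w,\vartheta\rangle\le\tfrac32\Delta_w(\phi)\le\tfrac32D(z_\phi,y_\phi)\le g/18 .$$

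The two bounds differ by $4g/9\ge6\|u\|_{V^{-1}}$. Thus $V$ separates the pair. ∎

### A.5 Proof of T-Phase

The final information matrix is $14401mb$ times a member of $\mathcal A$. Lemma 1 therefore gives the observation count, and Lemma 3 gives the error bound. Now assume (4). Then (2) holds with $n=mb$ for every $V\succeq V_0$.

**The list contains an accurate vector.** With probability at least $1-e^{-m}$, Lemma 2 gives $\hat\theta_0-\theta=u+v$ with $u\in\mathcal K$ and $\|v\|_{V_0}^2\le8m$. Condition on such a pilot, and let $\mu$ be the law of $\xi_{V_0}$. Symmetry of $\mathcal K$ gives

$$\mu(\mathcal K-v)=e^{-\|v\|_{V_0}^2/2}\int_{\mathcal K}\cosh(w^\top V_0v)\,d\mu(w)\ge e^{-5m}.$$

A perturbation in $\mathcal K-v$ produces a vector $\phi$ with $F(\phi-\theta)\le1/3$. The list contains no such vector with probability at most $\exp(-e^m)\le e^{-m}$.

Fix one such vector $\phi^\circ$. It has maximizer $z^\star$ and satisfies

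$$\tfrac23\Delta_z\le\Delta_z(\phi^\circ)\le\tfrac43\Delta_z\quad\text{for all }z.$$

In particular, $\theta\in\mathcal B_{\phi^\circ}$. A design $A$ with $\rho(A)\le2\rho^\star$ satisfies

$$\|z^\star-z\|_{(bA)^{-1}}^2\le\frac{9\rho^\star}{2b}\Delta_z(\phi^\circ)^2\le10^{-6}\Delta_z(\phi^\circ)^2.$$

So $\phi^\circ$ is affordable and is kept.

**Every hypothesis accumulates loss.** Each separated pair has exactly one loser. Whatever the probe, Lemma 4 gives

$$\sum_\phi p_t(\phi)\ell_t(\phi)=\mathbb P(\phi\text{ is served})+\tfrac12\mathbb P(\phi,\psi\text{ are separated})\ge\tfrac15,$$

where $\phi,\psi\sim p_t$ are independent. Since $e^{-\ell/2}\le1-\ell/4$ on $[0,2]$, each round multiplies the total weight by at most $e^{-1/20}$. The total starts below $e^{7m}$ and ends below $e^{-3m}$. Consequently $\sum_t\ell_t(\phi^\circ)\ge6m$.

**The accurate vector is often served.** Put $r_t=p_t\{\psi:\phi^\circ\text{ loses to }\psi\}\in[0,1]$. The hyperplanes are fixed before the probe, and $\theta\in\mathcal B_{\phi^\circ}$. Hence $\mathbb E[r_t\mid\text{past}]\le\Phi(-3)<0.002$.

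Using $e^r\le1+2r$ on $[0,1]$, we obtain $\mathbb E\exp(\sum_tr_t)\le e^{0.8m}$. So $\sum_tr_t\le2m$ except with probability $e^{-m}$. On this event, at least $4m$ rounds serve $\phi^\circ$. With $S=\sum_{t=1}^{200m}V_t$, (6) gives

$$\|z^\star-z\|_{S^{-1}}^{-2}\ge\frac{4m}{\Delta_z(\phi^\circ)^2}\ge\frac m{\Delta_z^2}\quad\text{for all }z\ne z^\star.$$

The matrix $V_0+72S$ now meets the conditions of Lemma 3. The certificate takes fresh probes, so that lemma applies conditionally on the past. The failure probabilities sum to at most $5e^{-m}$. ∎

### A.6 Proof of T-Time

The probability of a wrong output is at most $\sum_je^{-m_j}\le\sum_j\delta/(40j^2)<\delta$.

Let $h$ be the first phase satisfying (4). All later phases satisfy it too. Given the past, each of these phases stops with probability at least $1-\delta/8$. Since $m_j\le m_{j+1}\le2m_j$, the phases through $h$ cost $O(m_hb_h)$ in total. Phase $h+i$ costs $O(4^im_hb_h)$ and is reached with probability at most $8^{-i}$. Thus $\tau=O(m_hb_h)$ in expectation and with probability at least $1-\delta$. In particular, RDD stops almost surely.

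If $(m_0,b_0)$ satisfies (4), then $h=1$, which proves the last claim of the theorem.

Now let $b_0=d$. If $h=1$, then $b_h\le2\bar\rho$ and (5) follows. Otherwise, minimality of $h$ gives

$$b_h<2C_0\max\{\rho^\star,\ d\Gamma/m_{h-1}^2\}.$$

Hence $m_hb_h=O(m_h\bar\rho+d\bar\gamma/m_0)$. The same inequality gives $2^h\le2C_0\bar\gamma$, so $m_h=O(m_0+\log(\log(e\bar\gamma)/\delta))$. This proves (5). ∎

## Appendix B. Hidden-chain theorem: full proof

Let $W$ be the power of two in $[16k,32k)$, and set

$$\beta=2^{-11},\quad\varepsilon=\beta/\sqrt L,\quad n_0=\beta ML,\quad N=kn_0/2,\quad\zeta=e^{-\beta M}.$$

Both $n_0$ and $N=2^{-12}kLM$ are integers. For a sufficiently large $C_1$,

$$\log_2W\le M/16,\qquad\zeta\le\frac1{32k^2},\qquad2\log(2kW2^{M/8})\le M.\tag{8}$$

### B.1 Instance structure

**A masked code.** Call the elements of $\mathbb F_2^{\log_2W}$ *nodes* and the elements of $\mathbb F_2^{M/16}$ *masks*. We need words $c(r,a)\in\{\pm1\}^M$, indexed by a mask $r$ and a node $a$, with two properties:

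1. Words with distinct indices differ in at least $M/4$ coordinates.
2. For fixed $a$ and uniform $r$, any $4\beta M$ coordinates are independent uniform signs.

Take $c(r,a)=(-1)^{G_1r+G_2a}$ for uniformly random binary matrices $G_1,G_2$. By linearity, Hoeffding's inequality and a union bound, Property 1 fails with probability at most $2^{M/8}e^{-M/8}$.

Property 2 holds if no nonempty set of at most $M/512$ rows of $G_1$ sums to zero. This condition fails with probability at most $(512e)^{M/512}2^{-M/16}\le2^{-M/32}$. The two failure probabilities sum to less than one, so we can fix suitable matrices.

**Measurements.** The space $\mathbb R^{kWM}$ has one *block* $(j,v)$ of $M$ coordinates for each layer $j\in\{1,\dots,k\}$ and node $v$. The set $\mathcal X$ consists of all vectors with exactly one nonzero entry in each layer, equal to $\pm1$. Thus each measurement *touches* one block per layer.

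**Parameters.** Choose permutations $\pi_1,\dots,\pi_k$ of the nodes and a mask $r_{j,v}$ for every block. Block $(j,v)$ of $\theta$ equals $\varepsilon\,c(r_{j,v},\pi_j(v))$. The *chain* is $v_1=0$, $v_{j+1}=\pi_j(v_j)$, and the *chain blocks* are $(j,v_j)$ for $j\le k$.

**Items.** For each sequence $(r_j,a_j)_{j=1}^k$ of masks and nodes, set $a_0=0$. Let $y_j$ equal $c(r_j,a_j)/M$ on block $(j,a_{j-1})$ and zero elsewhere. The corresponding item is

$$z=\sum_{j=1}^kW^{-j}y_j .$$

Always $|\langle y_j,\theta\rangle|\le\varepsilon$. The sequence $(r_{j,v_j},v_{j+1})_j$ attains $\varepsilon$ in every layer. Suppose another sequence first departs from it in layer $j$. It then places a different word on the chain block of that layer, so $\langle y_j,\theta\rangle\le\varepsilon/2$. Therefore

$$\tfrac12\varepsilon W^{-j}\le\Delta_z\le4\varepsilon W^{-j}.\tag{9}$$

The best item is unique and determines $v_{k+1}$. Also $\Delta_{\max}/\Delta_{\min}\le8W^{k-1}\le(32k)^k$.

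### B.2 The oracle's cost

Draw a measurement as follows. With probability $1/2$ use the chain blocks, and otherwise use a uniform block in each layer. Choose the coordinates and signs independently and uniformly. The resulting design $A$ is diagonal. Its diagonal entries are at least $1/(2M)$ on chain blocks and at least $1/(2WM)$ elsewhere.

Call $y$ a *block word* if it equals some $c(r,a)/M$ on one block and is zero elsewhere. Then $\|y\|_{A^{-1}}$ is at most $\sqrt2$ on a chain block and at most $\sqrt{2W}$ on any block.

Suppose $z$ first departs from $z^\star$ in layer $j$. Then $z^\star-z=\sum_{l\ge j}W^{-l}(y_l^\star-y_l)$, and both words in layer $j$ lie on the chain block. By (9),

$$\sum_{l\ge j}W^{-l}\big(\|y_l^\star\|_{A^{-1}}+\|y_l\|_{A^{-1}}\big)\le2\sqrt2\,W^{-j}\Big(1+\frac{\sqrt W}{W-1}\Big)\le\frac{8\sqrt2}{\varepsilon}\Delta_z.\tag{10}$$

Hence $\rho(A)\le128/\varepsilon^2=2^{29}L$.

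Let $H$ be the maximum of $|\langle y,\xi_A\rangle|/\|y\|_{A^{-1}}$ over all block words. There are at most $kW2^{M/8}$ of them, so the Gaussian maximal inequality and (8) give $\mathbb EH\le\sqrt M$. By (10), $F(\xi_A)\le8\sqrt2H/\varepsilon$. Thus

$$\gamma(A)\le(\mathbb EF(\xi_A))^2\le2^{29}LM.\tag{11}$$

### B.3 A lightly sampled block hides its pointer

Truncate or pad the learner so that it takes exactly $N$ observations. Let $\mathcal F_s$ be generated by its internal randomness and its first $s$ observations. Write $\mathbb P_\pi$ for the law of the run with pointers $\pi=(\pi_j)_j$ and independent uniform masks. This law is defined for arbitrary maps $\pi_j$, including ones that are not permutations.

**Lemma 5 (Pointer hiding).** Suppose $\pi$ and $\pi'$ differ only at one block. Let $E\in\mathcal F_s$ be an event on which the first $s$ measurements touch that block at most $n_0$ times. Then $|\mathbb P_\pi(E)-\mathbb P_{\pi'}(E)|\le\zeta$.

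*Proof.* Condition on all other masks, and let $c$ be the word in the block. An observation touching its coordinate $i$ is a fixed offset plus or minus an $N(\varepsilon c_i,1)$ sample. The run can therefore be simulated from one stream of such samples per coordinate.

The first $L$ entries of stream $i$ have law $P_+$ or $P_-$, according to the sign $c_i$. The total variation distance between these laws is at most $\varepsilon\sqrt L=\beta$. So we can write $P_\pm=(1-\beta)Q+\beta Q_\pm$ for probability laws $Q,Q_+,Q_-$.

Mark each coordinate independently with probability $\beta$. For a marked coordinate, read $c_i$ and draw the first $L$ entries from $Q_{c_i}$. For an unmarked coordinate, draw them from $Q$, and read $c_i$ only if entry $L+1$ is requested. Draw all later entries from $N(\varepsilon c_i,1)$. This simulation has exactly the required law.

By a Chernoff bound, more than $3\beta M$ coordinates are marked with probability at most $(e^2/27)^{\beta M}\le\zeta$. Otherwise the simulation, stopped before touch $n_0+1$, reads at most $3\beta M+n_0/L=4\beta M$ signs. By Property 2, every newly read sign is uniform given the earlier ones, whatever the pointer. Conditional on such a marking, the stopped run has the same law under $\pi$ and $\pi'$. The stopped run determines whether $E$ occurs, which proves the claim. ∎

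### B.4 The chain cannot be read ahead

Now draw the permutations independently and uniformly, and let $\mathbb P$ be the resulting joint law.

A block is *open* at time $s$ if the first $s$ measurements touch it at least $n_0$ times. Each layer has at most $N/n_0\le W/2$ open blocks. The *frontier* $f_s$ is the first layer whose chain block is not open, with $f_s=k+1$ if there is none.

**Lemma 6 (Prediction beyond the frontier).** Let $s\le N$ and $1\le j\le k+1$. Every $\mathcal F_s$-measurable node $\hat v$ satisfies

$$\mathbb P(f_s<j,\ \hat v=v_j)\le\frac1{4k}.$$

*Proof.* Fix $i<j$. For a node $u$, obtain $\pi^u$ from $\pi$ by exchanging the values $\pi_i(v_i)$ and $\pi_i(u)$. This operation preserves $v_1,\dots,v_i$. It is an involution, so it preserves the uniform law of $\pi$. Moreover,

$$u\mapsto v_j(\pi^u)=\pi_{j-1}\circ\dots\circ\pi_i(u)$$

is a bijection of the nodes. For fixed $\pi$ and $u$, define the event

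$$E(\pi,u)=\{f_s(\pi)=i,\ \hat v=v_j(\pi),\ (i,u)\text{ is not open at time }s\}\in\mathcal F_s .$$

On this event, neither exchanged block is open. Two applications of Lemma 5 give $\mathbb P_\pi(E(\pi,u))\le\mathbb P_{\pi^u}(E(\pi,u))+2\zeta$. At least $W/2$ blocks of layer $i$ are not open. Writing $\operatorname{avg}_\pi$ for the uniform average, we obtain

$$\begin{aligned}
\tfrac W2\,\mathbb P(f_s=i,\ \hat v=v_j)
&\le\sum_u\operatorname{avg}_\pi\mathbb P_\pi(E(\pi,u))\\
&\le\sum_u\operatorname{avg}_\pi\mathbb P_\pi(E(\pi^u,u))+2W\zeta\\
&\le\mathbb P(f_s=i)+2W\zeta .
\end{aligned}$$

The second line uses the involution. The third holds because, for fixed $\pi$, the events $E(\pi^u,u)$ are disjoint subsets of $\{f_s(\pi)=i\}$. Summing over $i<j$ gives the bound $2/W+4k\zeta$, which is at most $1/(4k)$ by (8). ∎

**Proof of T-Chain.** Call a touch of chain block $(j,v_j)$ by measurement $s+1$ *premature* if $f_s<j$. The node that this measurement uses in layer $j$ is $\mathcal F_s$-measurable. Summing Lemma 6 over $0\le s<N$ and $j\le k$ bounds the expected number of premature touches by $N/4$.

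Suppose $f_N=k+1$. Consider the first $n_0$ touches of each chain block, which number $kn_0=2N$ in total. Each occurs at or beyond the current frontier. A measurement touches at most one block at the frontier, so at least $N$ of these touches are premature. Markov's inequality gives $\mathbb P(f_N=k+1)\le1/4$.

Finally, let $\hat v$ be the last pointer of the output item, or an arbitrary node if there is no output by time $N$. Lemma 6 gives $\mathbb P(f_N\le k,\ \hat v=v_{k+1})\le1/4$.

The learner therefore outputs $z^\star$ by time $N$ with probability at most $1/2$. Its overall success probability is at least $3/4$, so $\mathbb P(\tau>N)\ge1/4$. This is an average over the family, and some member attains it. Sections B.1 and B.2 give the remaining claims. ∎

### B.5 Proof of T-Minimax

For the upper bound, run RDD with $m_0=\lceil\sqrt{d\gamma/\rho}\rceil$ and $b_0=C_0\rho$. Every instance in the class has $\Gamma\le\gamma$, so these inputs satisfy (4). T-Time gives $\mathbb E\tau=O(\sqrt{d\rho\gamma}+\rho\log(1/\delta))$.

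For the lower bound, let $M$ be the largest multiple of $2^{12}$ not exceeding $\gamma/(32\rho)$. Put

$$L=\lfloor2^{-29}\rho\rfloor,\qquad k=\big\lfloor\sqrt{d/(32M)}\big\rfloor .$$

The hypotheses give $\rho\ge d\ge\gamma/\rho\ge C\log(2d)$. For large $C$, therefore, $k,L\ge1$ and $M\ge C_1\log(2k)$. The family of T-Chain lies in the class and forces

$$\mathbb E_\theta\tau=\Omega(kLM)=\Omega(\sqrt{d\rho\gamma})$$

for some member.

Theorem 1 of [2] states that every $\delta$-correct procedure satisfies $\mathbb E_\theta\tau\ge\rho^\star\log(1/(2.4\delta))$. Apply it to $\mathcal X=\{1\}$, $\mathcal Z=\{0,1\}$ and $\theta=\rho^{-1/2}$, where $\rho^\star=\rho$ and $\gamma^\star=0$. This gives $\Omega(\rho\log(1/\delta))$. The larger of the two lower bounds is at least half their sum. ∎

### B.6 Proof of Corollary 1

Take the smallest admissible $M$ in T-Chain, so that $M=O(\log k)$. Then $d=O(k^2\log k)$, $\Lambda=O(k\log k)$ and $\gamma^\star+\rho^\star=O(LM)$, while $\mathbb E_\theta\tau=\Omega(kLM)$ for some $\theta$.

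For ordinary best-arm identification, use the arm set and parameter

$$\{(x,0):x\in\mathcal X\}\cup\{(\eta z,1):z\in\mathcal Z\},\qquad(\theta,R).$$

We first choose $\eta>0$ small and then $R$ large. The best arm is $(\eta z^\star,1)$.

An observation from $(\eta z,1)$ is within total variation distance $O(\eta)$ of $N(R,1)$. A learner for the original problem can thus simulate $N$ steps of a learner for the new one with total error $O(N\eta)$. For small $\eta$, Section B.4 bounds the probability of a correct output by time $N$ by $0.51$. So the bound $\mathbb E_\theta\tau=\Omega(kLM)$ persists.

For the oracle, put half the mass on the best arm and half on the design of Section B.2. The inverse of this design matrix has upper-left block $2A^{-1}$. The normalized errors of comparisons with the arms $(\eta z,1)$ are therefore distributed as $\sqrt2$ times the original ones. The gaps of the arms $(x,0)$ tend to infinity with $R$, so their normalized errors tend to zero. By (10) and (11), a sufficiently large $R$ gives $\gamma^\star+\rho^\star=O(LM)$ for the new problem as well. ∎
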